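# Optimal Splits for Decision Trees with Stochastic Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of choosing the best stochastic linear classifier at a node of a decision tree, given $N$ examples in dimension $d$. Jurgenson and Mansour (2018) minimize the Gini index up to an additive $\epsilon$ in time $O(Nd)+O(\min\{\epsilon^{-2}\log\epsilon^{-1},d/\epsilon\})$, and leave other splitting criteria open. We minimize the Gini index exactly in time $O(Nd)$. We minimize the entropy up to a factor $1+\epsilon$ in time $O(Nd+\log\log\epsilon^{-1})$, and every permissible criterion up to the same factor in time $O(Nd+\epsilon^{-1/2})$. The last dependence on $\epsilon$ is optimal for criteria given by an oracle. We also characterize the smooth criteria for which the search is always unimodal. Under the weak stochastic hypothesis assumption, all of our splits give trees whose depth has optimal order.

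## 1. Introduction

A top-down decision tree learner solves one optimization problem at every node: it looks for the hypothesis whose split minimizes a concave *splitting criterion*. Decision stumps can be enumerated. Linear classifiers cannot, and the resulting problem is not convex.

Jurgenson and Mansour (2018) made the problem tractable by using *stochastic linear classifiers*, which send an input $x$ to one child with probability $(1+w\cdot x)/2$. Their main theorem (Theorem 6.2) gives two grid searches for the Gini index with additive error $\epsilon$. After $O(Nd)$ preprocessing, these take time $O(\epsilon^{-2}\log\epsilon^{-1})$ and $O(d/\epsilon)$. The analysis is specific to the Gini index, and they ask for a framework covering all splitting criteria.

**Our Contributions:** We provide such a framework. The bounds below give the time needed after $O(Nd)$ preprocessing, and their constants do not depend on the data or on the criterion.

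1. *Every* permissible criterion can be minimized up to a factor $1+\epsilon$ in time $O(\epsilon^{-1/2})$. This is faster than both grid searches, and the multiplicative guarantee implies the additive one. We prove a matching lower bound.
2. We give a necessary and sufficient condition on a smooth criterion for the search to be unimodal on all data. Under this condition $O(\log\epsilon^{-1})$ time suffices.
3. For the entropy, $O(\log\log\epsilon^{-1})$ time suffices. This is exponentially fewer steps than the bisection that follows from recent results in quantum information.
4. For the Gini index no search is needed, since the optimum has a closed form.

In addition, a tree grown level by level with any of these splits reaches error $\delta$ at depth $\lceil 2\gamma^{-2}\ln\delta^{-1}\rceil$, where $\gamma$ is the weak learning advantage. Our running times count operations on real numbers, including elementary functions. They are not bit complexities.

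Section 2 reviews earlier work. Sections 3 and 4 set up the problem and reduce it to two input points. Section 5 states the results and describes the algorithms, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Related Work

Kearns and Mansour (1999) introduced permissible criteria and analyzed top-down learning as boosting. Our depth bound uses their square-root potential. Jurgenson and Mansour (2018) extended that analysis to stochastic classifiers. Their Theorem 6.4 reaches error $\delta$ after $\exp(O(\gamma^{-2}\delta^{-2}))$ best-first Gini splits.

The closest work on the single-node problem comes from quantum information. Regard the two class means as the Bloch vectors of two qubit states. A unit vector $w$ is then a projective measurement, and the largest drop in entropy is the accessible information. Under this translation, our Gini formula is the minimum mean-square-error measurement of Personick (1971), so only its application here is new. The square-root criterion corresponds to the problem solved by Fuchs and Caves (1995). Our Theorem 5.1 corresponds to Proposition 3 of Thai and Dall'Arno (2025).

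For the entropy, Keil (2008) proved that projective measurements are optimal for two qubit states. He also conjectured that the problem is unimodal, which Salazar (2026) recently proved. This justifies a bisection with $O(\log\epsilon^{-1})$ steps. Jo (2026) and Dall'Arno (2026) express binary accessible information as a convex program in every dimension. Convex programs for other divergences are known under operator convexity assumptions (Matsumoto, 2014; Fang et al., 2025). To our knowledge, the bounds for arbitrary criteria, the exact condition for unimodality, and the data-independent $\log\log$ bound are new in the qubit setting too.

We borrow several general ideas. The rate $\epsilon^{-1/2}$ is that of polygonal approximation of a convex curve (Dudley, 1974). Our stationarity condition resembles the centroid condition behind the uniqueness of optimal quantizers for log-concave densities (Fleischer, 1964). Ye (1994) combines bisection with Newton's method to obtain doubly logarithmic bounds. Our lower bound hides a bump in the objective, in the manner of Nemirovski and Yudin (1983).

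## 3. Model

Inputs are unit vectors in $\mathbb R^d$ and labels are in $\{0,1\}$. Each internal node of a tree routes an input at random to one of two children, and each leaf carries a constant label. The *purity* of a node is the probability of label $1$ given that the node is reached. The error of a tree is taken over the distribution on which it is grown and over the routing.

**Splitting criterion** A function $G:[0,1]\to[0,1]$ is *permissible* if it is strictly concave, symmetric about $1/2$, and satisfies $G(0)=G(1)=0$ and $G(1/2)=1$. Examples are the Gini index $4q(1-q)$, the binary entropy, and the square-root criterion $2\sqrt{q(1-q)}$. We call $G$ *smooth* if it is continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$.

**Computation** An arithmetic operation, a comparison, an elementary function and an evaluation of $G$ each take unit time.

## 4. Stochastic Linear Classifier

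A stochastic linear classifier is a vector $w$ with $\|w\|\le1$. It outputs $1$ on $x$ with probability $(1+w\cdot x)/2$. Fix a node, with its distribution over $N$ examples, and put
$$\rho=\mathbb E[y],\qquad \boldsymbol a=\mathbb E[x],\qquad \boldsymbol b=\mathbb E[yx],\qquad \boldsymbol c=\boldsymbol b-\rho\boldsymbol a .$$
The child for output $1$ has weight $P_w=(1+\boldsymbol a\cdot w)/2$, of which $Q_w=(\rho+\boldsymbol b\cdot w)/2$ is labeled positive. We want to minimize
$$W_G(w)=P_w\,G\!\left(\frac{Q_w}{P_w}\right)+(1-P_w)\,G\!\left(\frac{\rho-Q_w}{1-P_w}\right),$$
where a term of weight zero is omitted. If $\boldsymbol c=0$ then $W_G$ is constant, so we assume $\boldsymbol c\ne0$.

Let $\mu_y$ be the mean of class $y$. Then $\boldsymbol c=\rho(1-\rho)(\mu_1-\mu_0)$. The means are distinct points of the unit ball, so $\|\boldsymbol a\|<1$. Write
$$\boldsymbol e_1=\boldsymbol c/\|\boldsymbol c\|,\qquad \boldsymbol a=a_1\boldsymbol e_1+h\boldsymbol e_2,\qquad r=\sqrt{1-h^2},\qquad\Theta=\arcsin h .$$
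Here $h\in[0,1)$, and $\boldsymbol e_2$ is a unit vector orthogonal to $\boldsymbol e_1$ (we set $\boldsymbol e_2=0$ if $h=0$). Note that $|a_1|<r$.

The line through the two means meets the unit sphere at $z_\pm=\pm r\boldsymbol e_1+h\boldsymbol e_2$. Replace each class by the distribution on $\{z_+,z_-\}$ that has the same mean. This preserves $\rho,\boldsymbol a,\boldsymbol b$, and therefore $W_G$. The point $z_\pm$ now has weight $p_\pm$ and purity $q_\pm$, where
$$p_\pm=\frac{1\pm a_1/r}{2},\qquad q_\pm=\rho\pm\frac{\|\boldsymbol c\|}{2rp_\pm},\qquad 0\le q_-<q_+\le1 .$$
Conversely, all $h,p_+\in(0,1)$ and $0\le q_-<q_+\le1$ arise from at most four weighted examples in $\mathbb R^2$.

For $A,B\ge0$ define
$$\Gamma(A,B)=(p_+A+p_-B)\,G\!\left(\frac{p_+q_+A+p_-q_-B}{p_+A+p_-B}\right),\qquad\Gamma(0,0)=0 .$$
This function is nonnegative, concave and homogeneous of degree one. It is therefore superadditive, and hence nondecreasing in each argument. We have
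$$W_G(w)=\Gamma(A,B)+\Gamma(1-A,1-B),\qquad A=\frac{1+w\cdot z_+}2,\quad B=\frac{1+w\cdot z_-}2. \tag{1}$$
In particular, $W_G$ is concave in $w$.

## 5. Minimizing the Splitting Criterion Efficiently

We first locate the optimal weight vector. Let $w_\theta=\cos\theta\,\boldsymbol e_1+\sin\theta\,\boldsymbol e_2$. We call $\{w_\theta:|\theta|\le\Theta\}$ *the arc*. It runs from $-z_-=w_{-\Theta}$ to $z_+=w_\Theta$.

**Theorem 5.1** *For every $w$ with $\|w\|\le1$ there is a vector $w_\theta$ on the arc such that $W_G(w_\theta)\le W_G(w)$ for all permissible $G$.*

**Proof** The purities of the two children are
$$q_1=\rho+\frac{\boldsymbol c\cdot w}{1+\boldsymbol a\cdot w},\qquad q_0=\rho-\frac{\boldsymbol c\cdot w}{1-\boldsymbol a\cdot w}. \tag{2}$$
If $\boldsymbol c\cdot w=0$ then $W_G(w)=G(\rho)$, which is the largest possible value. Otherwise we may assume $\boldsymbol c\cdot w>0$, since $W_G(-w)=W_G(w)$. Then $W_G(w)$ is the value at $\rho$ of the chord of $G$ over $[q_0,q_1]$. By concavity, enlarging this interval cannot increase it.

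Let $\tau=(\boldsymbol e_2\cdot w)/(\boldsymbol e_1\cdot w)$. The numbers $\|\boldsymbol c\|/(q_1-\rho)$ and $\|\boldsymbol c\|/(\rho-q_0)$ equal
$$\frac1{\boldsymbol e_1\cdot w}\pm(a_1+h\tau)\ \ge\ \sqrt{1+\tau^2}\pm(a_1+h\tau),$$
with equality for $w=w_{\arctan\tau}$. When $|\tau|\ge h/r$ we have $|\tau|/\sqrt{1+\tau^2}\ge h$. So moving $\tau$ to the nearest point $\tau'$ of $[-h/r,h/r]$ increases neither right-hand side. Take $\theta=\arctan\tau'$. ■

If $h=0$, then $\boldsymbol e_1$ is optimal for every criterion. We therefore assume $h>0$ when describing the searches. On the arc, the probabilities in (1) are
$$A=\cos^2\frac{\Theta-\theta}2,\qquad B=\sin^2\frac{\Theta+\theta}2. \tag{3}$$
After $O(Nd)$ preprocessing, each value $W_G(w_\theta)$ costs $O(1)$ time. Only the returned vector is formed explicitly, in time $O(d)$.

**Definition 5.1** *A stochastic linear classifier $w$ is $\epsilon$-optimal for $G$ if $W_G(w)\le(1+\epsilon)\inf_{\|w'\|\le1}W_G(w')$.*

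Since $W_G\le1$, such a classifier also has additive error at most $\epsilon$.

**Definition 5.2** *A smooth permissible $G$ is regular if, for all $0\le\alpha<\beta\le1$, the function*
$$K_{\alpha,\beta}(q)=|G''(q)|\,\big((q-\alpha)(\beta-q)\big)^{3/2}$$
*is quasi-concave on $(\alpha,\beta)$, meaning that its superlevel sets are intervals.*

It is enough that $K_{0,1}$ be log-concave, because $(q-\alpha)/q$ and $(\beta-q)/(1-q)$ are positive and concave on $(\alpha,\beta)$. Thus the three criteria of Section 3 are regular. The criterion $(4q(1-q))^p$ with $0<p<1/2$ is not regular, since its $K_{0,1}$ tends to infinity at both ends.

Our main theorem gives the running times of the four algorithms described below.

**Theorem 5.2** *Let a distribution over $N$ labeled unit vectors in $\mathbb R^d$ be given, and let $0<\epsilon\le1/4$.*

1. *For every permissible criterion,* `ArcGrid` *finds an $\epsilon$-optimal classifier in time $O(Nd+\epsilon^{-1/2})$.*
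2. *For every regular criterion,* `ArcSearch` *finds one in time $O(Nd+\log\epsilon^{-1})$.*
3. *For the entropy,* `ArcNewton` *finds one in time $O(Nd+\log\log\epsilon^{-1})$.*
4. *For the Gini index,* `ExactGini` *finds an exact minimizer in time $O(Nd)$.*

*All implied constants are absolute, and all four algorithms return a vector on the arc.*

**Algorithms – overview:** The searches rest on two facts. The first is that a short list of candidates, denser near the ends of the arc, serves all criteria at once. It is proved in Appendix A.

**Theorem 5.3** *Let $n\ge1$. For every permissible $G$, one of the $2n+1$ vectors $w_\theta$ with $\theta=\pm\Theta(1-j^2/n^2)$, $0\le j\le n$, is $(4/n^2)$-optimal.*

We take $n=\lceil2/\sqrt\epsilon\rceil$ and call these vectors *the grid*. For the second fact, parametrize the arc by $t\in[-\infty,\infty]$ through
$$\tan\theta=-\tan\Theta\,\tanh t, \tag{4}$$
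and write $W(t)=W_G(w_\theta)$. Appendix B proves the following characterization.

**Theorem 5.4** *Let $G$ be smooth and permissible. If $G$ is regular, then for every data distribution, every zero of $W'$ is a global minimizer of $W$. If $G$ is not regular, then there are a distribution on at most four examples in $\mathbb R^2$ and points $t_1<t_2$ with $W'(t_1)>0>W'(t_2)$.*

**Algorithm** `ArcGrid`**:** Evaluate $W_G$ on the grid and return the best vector. Part 1 of Theorem 5.2 follows from Theorem 5.3.

**Algorithm** `ArcSearch`**:** Order the grid along the arc. Compare two adjacent candidates in the middle of the remaining list, and discard the worse one together with everything on its side. Break ties arbitrarily and repeat. The analysis is in Appendix C.1.

**Algorithm** `ArcNewton`**:** Let $\pm L$ be the extreme finite values of $t$ on the grid. If $W'(-L)\ge0$ or $W'(L)\le0$, return the best of $t=\pm L,\pm\infty$. Otherwise bisect $[-L,L]$ by the sign of $W'$ until its length is a small absolute constant. Then apply Newton's method to the rescaled derivative $F$ defined in (10). Appendix C.2 shows that the radius of quadratic convergence does not depend on the data.

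**Algorithm** `ExactGini`**:** Return the unit vector in the direction
$$(1-\|\boldsymbol a\|^2)\,\boldsymbol c+(\boldsymbol a\cdot\boldsymbol c)\,\boldsymbol a .$$
Its optimality is verified in Appendix C.3.

**Optimality:** Without an assumption such as regularity, the number of evaluations made by `ArcGrid` cannot be reduced by more than a constant factor (Appendix D).

**Theorem 5.5** *There is a fixed sample of two examples with the following property. Suppose a randomized algorithm makes at most $Q$ point queries to $G$, $G'$ and $G''$, and has no other access to $G$. If, for every smooth permissible $G$, it minimizes $W_G$ up to an additive $\epsilon$ with probability at least $1/2$, then $Q=\Omega(\epsilon^{-1/2})$.*

**Boosting:** The *weak stochastic hypothesis assumption* with advantage $\gamma\in(0,1/2]$ says that, under every distribution on the inputs, some stochastic linear classifier disagrees with the target with probability at most $1/2-\gamma$. Under this assumption every vector on the arc makes progress. Hence the following bound, proved in Appendix E, holds for every criterion and every accuracy $\epsilon$.

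**Theorem 5.6** *Suppose the weak stochastic hypothesis assumption holds with advantage $\gamma$. Split every impure node of depth less than $k$ by any vector on its arc, and label the leaves by majority. The tree has error at most $\frac12(\cos\gamma)^k\le\frac12e^{-k\gamma^2/2}$. Conversely, there is a distribution satisfying the assumption on which every stochastic linear tree of depth at most $k$ has error at least $\frac14(1-4\gamma^2)^k$.*

Thus depth $\lceil2\gamma^{-2}\ln\delta^{-1}\rceil$ gives error $\delta$, and this order is optimal for $\gamma\le1/4$ and $\delta\le1/8$. The tree need not be stored. A prediction uses only the splits on one random path, and `ExactGini` computes them from the sample in total time $O(Nd\,\gamma^{-2}\log\delta^{-1})$.

## 6. Conclusion

Choosing a stochastic linear split is a search over one arc. It takes $\Theta(\epsilon^{-1/2})$ evaluations for a general criterion, $O(\log\epsilon^{-1})$ for a regular one, $O(\log\log\epsilon^{-1})$ for the entropy, and none for the Gini index. We do not know whether the two middle bounds are tight. It would also be interesting to treat general criteria with more than two classes, where the reduction to two points is not available.

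## Appendix A. Bounding the objective on the grid

**Proof of Theorem 5.3** By Theorem 5.1, it suffices to compare the grid with an arbitrary $w_\theta$ on the arc. Assume $\theta\ge0$. The other case is symmetric, with $z_+$ and $-z_-$ exchanged.

Let $\theta_j=\Theta(1-j^2/n^2)$, and choose $j$ with $\theta\in[\theta_{j+1},\theta_j]$. The length $\omega$ and midpoint $\bar\theta$ of this interval satisfy
$$\omega=\frac{\Theta(2j+1)}{n^2},\qquad \Theta-\bar\theta=\Theta\,\frac{j^2+(j+1)^2}{2n^2}\ge\frac{\Theta(2j+1)^2}{4n^2}.$$
The product $w_\theta\cdot z_+=\cos(\Theta-\theta)$ is monotone on the interval. So there is a point $w'$ on the segment from $w_{\theta_{j+1}}$ to $w_{\theta_j}$ with $w'\cdot z_+=w_\theta\cdot z_+$. Then $w_\theta-w'=\lambda w_{\Theta-\pi/2}$ for some real $\lambda$. Taking the inner product with $w_{\bar\theta}$ gives
$$\lambda\sin(\Theta-\bar\theta)=\cos(\theta-\bar\theta)-\cos(\omega/2)\in[0,\omega^2/8].$$
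Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we get $0\le\lambda\le\pi\Theta/(4n^2)$.

Let $(A,B)$ and $(A',B')$ be the probabilities in (1) for $w_\theta$ and $w'$. Then $A'=A$, and
$$0\le B'-B=\frac\lambda2\sin2\Theta\le\frac{\pi\Theta^2}{4n^2},\qquad B\ge\sin^2\frac\Theta2\ge\frac{2\Theta^2}{\pi^2}.$$
Since $\pi^3/8<4$, it follows that $B\le B'\le(1+4/n^2)B$. Monotonicity and homogeneity of $\Gamma$ now give
$$W_G(w')\le(1+4/n^2)\,\Gamma(A,B)+\Gamma(1-A,1-B)\le(1+4/n^2)\,W_G(w_\theta).$$
By concavity, $W_G$ is at most $W_G(w')$ at one of the two ends of the segment. ■

## Appendix B. The shape of the objective on the arc

Throughout this appendix $G$ is smooth.

### B.1. The derivative

For $|\theta|<\Theta$, (3) gives $0<B<A<1$. Define $t$ and $s>0$ by
$$e^{2(t+s)}=\frac AB,\qquad e^{2(t-s)}=\frac{1-A}{1-B}.$$
Then $e^{2t}=\sin(\Theta-\theta)/\sin(\Theta+\theta)$, which is equivalent to (4).

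Put $\kappa_1=\sqrt{AB}$ and $\kappa_0=\sqrt{(1-A)(1-B)}$. By (3), $\kappa_0+\kappa_1=\sin\Theta=h$. The identities $A+(1-A)=1$ and $B+(1-B)=1$ become $\kappa_1e^{\pm s}+\kappa_0e^{\mp s}=e^{\mp t}$. Their sum and difference give
$$h\cosh s=\cosh t,\qquad(\kappa_0-\kappa_1)\sinh s=\sinh t .$$
Regard $s$ as a function of $t$. Differentiating the first equation twice yields
$$hs'=\kappa_0-\kappa_1,\qquad|s'|<1,\qquad s''=(1-s'^2)\coth s .$$
In particular, both ends of the *window* $[t-s,t+s]$ increase with $t$.

Let $g(u)=\Gamma(e^u,e^{-u})$, and write $g_\pm=g(t\pm s)$ and $g'_\pm=g'(t\pm s)$. By (1) and homogeneity,
$$W=\kappa_1g_++\kappa_0g_-=\frac h2\big[(1-s')g_++(1+s')g_-\big]. \tag{5}$$
Therefore
$$W'=\frac h2(1-s'^2)\big[g'_++g'_--(g_+-g_-)\coth s\big]=-\frac{h(1-s'^2)}{2\sinh s}\,\Psi(t), \tag{6}$$
where
$$\Psi(t)=\int_{-s}^{s}\sinh v\;m(t+v)\,dv,\qquad m=g-g'' .$$
The second equality in (6) holds because the integrand is the derivative in $v$ of $g(t+v)\cosh v-g'(t+v)\sinh v$.

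To compute $m$, write $g=Z\,G(q)$ with
$$Z(u)=p_+e^u+p_-e^{-u},\qquad q(u)=\frac{p_+q_+e^u+p_-q_-e^{-u}}{Z(u)} .$$
From $Z''=Z$ and $(Zq)''=Zq$ we get $2Z'q'+Zq''=0$, and so $m=-Z\,q'^2\,G''(q)$. Moreover,
$$q'=\frac{2p_+p_-(q_+-q_-)}{Z^2},\qquad(q-q_-)(q_+-q)=\frac{p_+p_-(q_+-q_-)^2}{Z^2}.$$
Hence, up to positive factors independent of $u$,
$$m(u)\ \propto\ -\frac{G''(q(u))}{Z(u)^3}\ \propto\ K_{q_-,q_+}(q(u)). \tag{7}$$
The map $q$ is an increasing bijection from $\mathbb R$ onto $(q_-,q_+)$. So $m$ is quasi-concave exactly when $K_{q_-,q_+}$ is.

We also need a Lipschitz bound. The function $e^ug(u)=\Gamma(e^{2u},1)$ is nondecreasing, and $e^{-u}g(u)=\Gamma(1,e^{-2u})$ is nonincreasing. Thus $|g'|\le g$, which implies $|g_+-g_-|\le(g_++g_-)\tanh s$. By (5) and (6),
$$|W'|\le h(1-s'^2)(g_++g_-)\le4W. \tag{8}$$

### B.2. Regular criteria

**Lemma B.1** *Let $m$ be quasi-concave, and suppose $\Psi(t)=0$ and $m(t+s)\ge m(t-s)$. Put $\nu(v)=m(t+v)-m(t+s)$. Then $\nu\ge0$ on $[0,s]$, and*
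$$-\Psi'(t)\ \ge\ X:=\int_{-s}^s\cosh v\;\nu(v)\,dv\ \ge\ \int_0^se^v\nu(v)\,dv .$$
*Moreover, $X>0$ unless $m$ is constant on the window. If $m(t+s)<m(t-s)$, the same holds with $\nu(v)=m(t-v)-m(t-s)$.*

**Proof** Differentiating $\Psi(t)=\int_{t-s}^{t+s}\sinh(u-t)\,m(u)\,du$ gives
$$\Psi'(t)=\sinh s\,\big[(1+s')m(t+s)+(1-s')m(t-s)\big]-\int_{-s}^s\cosh v\;m(t+v)\,dv .$$
The bracket is at most $2\max\{m(t+s),m(t-s)\}$, which proves $-\Psi'\ge X$ in both cases. In both cases $\nu$ is quasi-concave, $\nu(s)=0$, and $\int_{-s}^s\sinh v\,\nu(v)\,dv=0$.

The set $\{v\in[-s,s]:\nu(v)\ge0\}$ is an interval $[v_0,s]$. Suppose $v_0\ge0$. Then $\nu$ is not constant, and quasi-concavity gives $\nu\le\nu(0)$ on $[-s,0]$ and $\nu\ge\nu(0)$ on $[0,s]$. Hence $\int_{-s}^s\sinh v\,(\nu(v)-\nu(0))\,dv>0$, a contradiction.

So $v_0<0$, and we may write
$$X=\int_{-s}^s\big(\cosh v+\coth|v_0|\,\sinh v\big)\,\nu(v)\,dv .$$
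The factor in parentheses has the sign of $v-v_0$, and it is at least $e^v$ for $v\ge0$. The integrand is therefore nonnegative, and the remaining claims follow. ■

**Lemma B.2** *If $G$ is regular and $K_{\alpha,\beta}$ equals a constant $C$ on an open interval $J$, then $C$ is the maximum of $K_{\alpha,\beta}$.*

**Proof** Strict concavity gives $C>0$. Suppose $K_{\alpha,\beta}(x_2)>C$. Choose $x_0\in J$, and choose $x_1\in J$ strictly between $x_0$ and $x_2$. For $\eta>0$,
$$(q-\alpha)(\beta-q)-\eta(q-x_0)^2=(1+\eta)(q-\alpha')(\beta'-q)$$
for some $\alpha<\alpha'<\beta'<\beta$. For small $\eta$ the three points lie in $(\alpha',\beta')$. The function $(1+\eta)^{3/2}K_{\alpha',\beta'}$ then equals $C$ at $x_0$, is below $C$ at $x_1$, and is above $C$ at $x_2$. This contradicts its quasi-concavity. ■

**Proof of Theorem 5.4, first part** By (7), $m$ is quasi-concave.

Suppose first that $m$ is constant on the window of some $t_0$. By Lemma B.2 this constant is the maximum of $m$. So $m$ is nondecreasing on the window of every $t<t_0$, and nonincreasing on the window of every $t>t_0$. Thus $\Psi\ge0$ before $t_0$ and $\Psi\le0$ after it, and $t_0$ is a global minimizer by (6). At any other zero of $\Psi$, the function $m$ is monotone on the window and hence constant on it, so the same argument applies.

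Otherwise, Lemma B.1 gives $\Psi'<0$ at every zero of $\Psi$. Then $\Psi$ has at most one zero, where it passes from positive to negative. By (6) that zero is a global minimizer. ■

### B.3. Criteria that are not regular

**Proof of Theorem 5.4, second part** Choose $q_-<q_+$ such that $K_{q_-,q_+}$ is not quasi-concave, and form $m$ with $p_\pm=1/2$. There are $y_1<y_2<y_3$ such that $y_2$ minimizes $m$ on $[y_1,y_3]$ and $m(y_2)<\min\{m(y_1),m(y_3)\}$. For an interval $J$ with midpoint $t$, write $\Psi[J]=\int_J\sinh(u-t)\,m(u)\,du$.

Consider the weighted average
$$\Lambda(x)=\frac1{\cosh x-1}\int_0^x\sinh(x-y)\,\big(m(y_2+y)-m(y_2)\big)\,dy .$$
It tends to $0$ as $x\downarrow0$, and it is positive at $x=y_3-y_2$. Differentiating, and using $\cosh y-\cosh(x-y)=2\sinh(x/2)\sinh(y-x/2)$, gives
$$\Lambda'(x)=\frac{2\sinh(x/2)}{(\cosh x-1)^2}\,\Psi\big[[y_2,y_2+x]\big].$$
Hence $\Psi[[y_2,y_2+x]]>0$ for some $x>0$. By reflection, $\Psi[[y_2-x',y_2]]<0$ for some $x'>0$. For small $\eta\in(0,\min\{x,x'\})$, the intervals
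$$J_1=[y_2-x',\,y_2+\eta],\qquad J_2=[y_2-\eta,\,y_2+x]$$
still satisfy $\Psi[J_1]<0<\Psi[J_2]$. Let $\bar t_1<\bar t_2$ be their midpoints and $s_1,s_2$ their half-lengths.

It remains to make both intervals windows for the same data. Put $h_i(\zeta)=\cosh(\bar t_i-\zeta)/\cosh s_i$. At $\zeta=y_2-\eta$ we have $h_1<h_2=1$, and at $\zeta=y_2+\eta$ we have $h_2<h_1=1$. So $h_1(\zeta)=h_2(\zeta)=:h\in(0,1)$ for some $\zeta$ in between.

Take the data with this $h$, the same $q_\pm$, and $p_+/p_-=e^{2\zeta}$. By (7), its function $m$ is a positive multiple of the old $m(\cdot+\zeta)$. Its window at $t_i=\bar t_i-\zeta$ is $J_i-\zeta$. Now (6) gives $W'(t_1)>0>W'(t_2)$. ■

## Appendix C. Analysis of the algorithms

### C.1. `ArcSearch`: regular criteria

**Algorithm correctness** Let $t<t'$ be adjacent grid parameters with $W(t)\le W(t')$. Suppose some $t''>t'$ had $W(t'')<W(t)$. Since $W$ is continuous on the closed arc, its maximum on $[t,t'']$ would be attained at an interior point. That point would be a zero of $W'$ and not a global minimizer, contrary to Theorem 5.4.

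So discarding $t'$ and all later candidates does not change the least remaining value. The opposite comparison is symmetric. The algorithm therefore returns a best grid vector, which is $\epsilon$-optimal by Theorem 5.3.

**Time complexity** There are at most $\lceil\log_2(2n+1)\rceil=O(\log\epsilon^{-1})$ comparisons, each of cost $O(1)$.

### C.2. `ArcNewton`: the entropy

Here $c_1,c_2,C_0,C_1$ denote positive absolute constants. For the entropy, $-G''(q)\propto1/(q(1-q))$, so (7) gives
$$m\propto\frac1{Z_1Z_2Z_3},\qquad Z_1=Z,\quad Z_2=Zq,\quad Z_3=Z(1-q).$$
Each $Z_i$ is a nonzero combination of $e^u$ and $e^{-u}$ with nonnegative coefficients. Thus $T_i=Z_i'/Z_i$ satisfies $|T_i|\le1$ and $T_i'=1-T_i^2$.

Let $\psi=-(\ln m)'=T_1+T_2+T_3$. Then $0<\psi'\le3$ and $|\psi|\le3$. Since $T_1,T_2\to1$ at $+\infty$ and $T_1,T_3\to-1$ at $-\infty$, the function $\psi$ has a unique zero $u^*$.

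Among three numbers in $[-1,1]$ with sum zero, one has absolute value at most $1/2$. So $T_i'(u^*)\ge3/4$ for some $i$. As $|T_i''|\le2T_i'$, we obtain $\psi'(u)\ge\frac34e^{-2|u-u^*|}$. Integrating gives
$$0.3\min\{1,|u-u^*|\}\le|\psi(u)|\le3\min\{1,|u-u^*|\}. \tag{9}$$
The function $m$ is strictly log-concave. By Lemma B.1, $\Psi$ has at most one zero $t^*$, where it passes from positive to negative. Define
$$\sigma=\tanh s,\qquad I(t)=\int_{-s}^s\cosh v\;m(t+v)\,dv,\qquad F=-\frac{\Psi}{2\sigma^3m(t)},\qquad M=\frac{I}{2\sigma\,m(t)}. \tag{10}$$
By (6), $F$ has the sign of $W'$. By (6) and (7), $F$ and $F'$ are elementary expressions of fixed size, so they can be evaluated in time $O(1)$.

**Lemma C.1** *If $\Psi(t^*)=0$, then $F'(t^*)\ge c_1M(t^*)$.*

**Proof** Assume $\bar m:=m(t^*+s)\ge m(t^*-s)$. The other case follows by reflection. Lemma B.1 gives $m(t^*)\ge\bar m$, so $x=t^*+s-u^*$ is positive.

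We claim that $x\ge s/11$. This is clear if $x\ge s$. Otherwise let $H(y)=\int_0^y\min\{1,z\}\,dz$. The inequality $m(t^*)\ge\bar m$ and (9) give $0.3H(s-x)\le3H(x)$. Since $H$ is convex and $H(0)=0$, we have $10H(x)\le H(10x)$. Hence $s-x\le10x$, as claimed.

Put $\ell=\sigma/22$, so that $\ell\le\min\{1,s,x/2\}$. By (9), $\psi\ge0.3\ell$ on $[t^*+s-\ell,t^*+s]$. Therefore $\nu(s-y)\ge0.3\,\ell y\,\bar m$ for $0\le y\le\ell$. Lemma B.1 and the inequality $\sinh s\le\sigma e^s$ give
$$X\ge0.15\,e^{s-1}\ell^3\,\bar m\ge c_2\,\sigma^2\cdot2\bar m\sinh s=c_2\,\sigma^2(I-X).$$
It follows that $-\Psi'(t^*)\ge X\ge c_1\sigma^2I$ with $c_1=c_2/(1+c_2)$. Finally, $F'(t^*)=-\Psi'(t^*)/(2\sigma^3m(t^*))$ because $\Psi(t^*)=0$. ■

**Lemma C.2** *For all $t$, $|F''(t)|\le C_1M(t)$ and $|M'(t)|\le8M(t)$.*

**Proof** We have $Z_i(t+v)=Z_i(t)\cosh v\,(1+T_i(t)\tanh v)$. Substituting $\tanh v=\sigma y$ gives
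$$\Psi=m(t)\,\sigma^2\int_{-1}^1\frac{y\,dy}{\prod_i(1+\sigma T_iy)},\qquad I=m(t)\,\sigma\int_{-1}^1\frac{dy}{\prod_i(1+\sigma T_iy)} .$$
Let $\lambda$ be uniform on the probability simplex in $\mathbb R^3$. The Feynman parameter identity states that $1/(x_1x_2x_3)=\mathbb E_\lambda(\sum_i\lambda_ix_i)^{-3}$ for positive $x_i$. Also, for $|p|<1$,
$$\int_{-1}^1\frac{dy}{(1+py)^3}=\frac2{(1-p^2)^2},\qquad\int_{-1}^1\frac{y\,dy}{(1+py)^3}=\frac{-2p}{(1-p^2)^2}.$$
With $T=\sum_i\lambda_iT_i(t)$ and $R=1-\sigma^2T^2\in(0,1]$, we obtain
$$F=\mathbb E_\lambda\big[TR^{-2}\big],\qquad M=\mathbb E_\lambda\big[R^{-2}\big].$$

Fix $\lambda$ and differentiate in $t$. By convexity of the square,
$$0\le T'=1-\sum_i\lambda_iT_i^2\le1-T^2\le R,\qquad|T''|\le2T'\le2R .$$
Next, $1-\sigma^2=h^2/\cosh^2t$ and $1-\sigma^2\le R$. This gives $|(\sigma^2)'|\le2R$ and $|(\sigma^2)''|\le4R$. The product rule yields $|R'|\le4R$ and $|R''|\le18R$. Consequently $|(R^{-2})'|\le8R^{-2}$ and $|(TR^{-2})''|\le C_1R^{-2}$. Averaging over $\lambda$ proves the lemma. ■

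**Algorithm correctness** If $W'(L)\le0$, then $W$ decreases on $(-\infty,L]$, so a best grid parameter is $L$ or $\infty$. The case $W'(-L)\ge0$ is symmetric. In both cases Theorem 5.3 applies.

Otherwise $t^*\in(-L,L)$, and $t^*$ is the global minimizer. By the two lemmas there is a constant $C_0\ge1$ such that
$$|F''(t)|\le C_1e^8M(t^*)\le C_0F'(t^*)\qquad\text{whenever }|t-t^*|\le1 .$$
Bisect until $|t-t^*|\le1/(2C_0)$. In this range $F'(t)\ge F'(t^*)/2$. By Taylor's theorem, the Newton iterate $\tilde t=t-F(t)/F'(t)$ satisfies $|\tilde t-t^*|\le C_0|t-t^*|^2$. After $j$ iterations the distance to $t^*$ is therefore at most $2^{-2^j}$. Stop once this bound is at most $\epsilon/8$. By (8), the result satisfies $W(t)\le e^{\epsilon/2}W(t^*)\le(1+\epsilon)W(t^*)$.

**Time complexity** We have
$$e^{2L}=\frac{\sin(2\Theta-\Theta/n^2)}{\sin(\Theta/n^2)}\le\pi n^2,$$
so $L=O(\log\epsilon^{-1})$. The bisection and the Newton phase each take $O(\log\log\epsilon^{-1})$ steps of cost $O(1)$.

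### C.3. `ExactGini`: the Gini index

**Algorithm correctness** The drop in the Gini index is four times the variance of the child's purity. By (2) it equals
$$4(q_1-\rho)(\rho-q_0)=\frac{4(\boldsymbol c\cdot w)^2}{1-(\boldsymbol a\cdot w)^2}.$$
The matrix $S=\mathrm{Id}-\boldsymbol a\boldsymbol a^\top$ is positive definite, and $w^\top Sw\le1-(\boldsymbol a\cdot w)^2$, with equality for unit $w$. By Cauchy–Schwarz the drop is at most $4\boldsymbol c^\top S^{-1}\boldsymbol c$. Equality holds for the unit vector in the direction of
$$(1-\|\boldsymbol a\|^2)\,S^{-1}\boldsymbol c=(1-\|\boldsymbol a\|^2)\,\boldsymbol c+(\boldsymbol a\cdot\boldsymbol c)\,\boldsymbol a=\|\boldsymbol c\|\,(r^2\boldsymbol e_1+a_1h\,\boldsymbol e_2).$$
This unit vector is on the arc because $|a_1|h/r^2\le h/r$.

**Time complexity** Computing $\rho$, $\boldsymbol a$ and $\boldsymbol c$ takes time $O(Nd)$, and the formula takes time $O(d)$. This completes the proof of Theorem 5.2. ■

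## Appendix D. Lower bound for general criteria

**Proof of Theorem 5.5** Take $h=1/2$, label $z_+$ by $1$ and $z_-$ by $0$, and give them equal weight. Then $Z(u)=\cosh u$ and $q(u)=(1+\tanh u)/2$. The square-root criterion $G_0$ has $g\equiv1$. By (5) and continuity, $W_{G_0}=h$ on the arc. By Theorem 5.1, $W_{G_0}(w)\ge h$ for every $w$.

Divide $[1,2]$ into $k$ equal intervals with centers $u_1,\dots,u_k$. Let $\varphi(x)=\max\{0,1-x^2\}^3$, which is twice continuously differentiable with $|\varphi''|\le6$. Define
$$g_j(u)=1-\frac{\varphi\big(2k(|u|-u_j)\big)}{32k^2},\qquad G_j(q(u))=\frac{g_j(u)}{\cosh u},\qquad G_j(0)=G_j(1)=0 .$$
Each $g_j$ is even, $g_j(0)=1$, and $g_j-g_j''\ge1-\frac1{32}-\frac34>0$. The identity $g-g''=-Zq'^2G''(q)$ shows that $G_j$ is smooth and permissible. The sets $U_j=\{q:G_j(q)\ne G_0(q)\}$ are disjoint. Outside $U_j$, the first two derivatives of $G_j$ and $G_0$ also agree.

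As $t$ ranges over $\mathbb R$, the value $t+s$ increases from $\ln2$ to $\infty$. On the compact set where $t+s\in[1,2]$, the weight $\kappa_1$ is at least an absolute constant $\kappa>0$. Choosing $t+s=u_j$ in (5) gives
$$\inf_wW_{G_j}(w)\le h-\frac{\kappa}{32k^2}.$$
For small $\epsilon$, let $k$ be the largest integer with $\kappa/(32k^2)>\epsilon$, so that $k=\Omega(\epsilon^{-1/2})$. If neither child of $w$ has its purity in $U_j$, then $W_{G_j}(w)=W_{G_0}(w)\ge h$, and $w$ fails for $G_j$.

Fix the random bits and run the algorithm on $G_0$. Its query points and the two purities of its output meet at most $Q+2$ of the sets $U_j$. For every other $j$, the run on $G_j$ is identical and fails. Averaging over the random bits and over $j$ gives $1/2\le(Q+2)/k$. ■

## Appendix E. Depth of the tree

**Lemma E.1** *Let $w_\theta$ be on the arc, and let $P_y=(1+w_\theta\cdot\mu_y)/2$. Then*
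$$\sqrt{P_0P_1}+\sqrt{(1-P_0)(1-P_1)}\le\cos\frac{\|\mu_1-\mu_0\|}4 .$$

**Proof** Both means lie on the segment $\mu(x)=x\boldsymbol e_1+h\boldsymbol e_2$, $|x|\le r$. Since $r=\cos\Theta\le\cos\theta$,
$$1-(w_\theta\cdot\mu(x))^2=r^2-x^2+(h\cos\theta-x\sin\theta)^2\le(r+\cos\theta)^2\le4\cos^2\theta .$$
The derivative of $w_\theta\cdot\mu(x)$ is $\cos\theta$, so $\arcsin(w_\theta\cdot\mu(x))$ has derivative at least $1/2$ on $(-r,r)$. With $\phi_y=\arcsin(w_\theta\cdot\mu_y)$, we get $\|\mu_1-\mu_0\|/2\le\phi_1-\phi_0\le\pi$. Since $P_y=\sin^2(\phi_y/2+\pi/4)$, the left side of the claim equals $\cos((\phi_1-\phi_0)/2)$. ■

**Proof of Theorem 5.6** At an impure node, reweight the two classes to have equal mass. The error of $w$ under this distribution is $1/2-w\cdot(\mu_1-\mu_0)/4$. The assumption therefore gives $\|\mu_1-\mu_0\|\ge4\gamma$.

For a node $v$, let $D_y(v)$ be the probability of reaching $v$ with label $y$, and put $\Phi(v)=\sqrt{D_0(v)D_1(v)}$. By Lemma E.1, the values of $\Phi$ at the children of $v$ sum to at most $\Phi(v)\cos\gamma$. Pure nodes have $\Phi=0$, and the root has $\Phi\le1/2$. Summing over the leaves $l$, the error is
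$$\sum_l\min_yD_y(l)\le\sum_l\Phi(l)\le\tfrac12(\cos\gamma)^k .$$

For the converse we may assume $\gamma<1/2$. Let the inputs be $z_\pm$ with $r=2\gamma$, of equal weight and labeled $1$ and $0$. The classifier $\boldsymbol e_1$ errs with probability $1/2-\gamma$ on each input, so the assumption holds.

For this sample and the square-root criterion, $W_G(w)=\sqrt{AB}+\sqrt{(1-A)(1-B)}$. This equals $h$ on the arc by (3), so it is at least $h$ for every $w$ by Theorem 5.1. Each class is a single point, so at any node a split by $w$ multiplies the total of $\Phi$ by this same expression. Hence every tree of depth at most $k$ has $\sum_l\Phi(l)\ge h^k/2$. By Cauchy–Schwarz,
$$\frac{h^{2k}}4\le\Big(\sum_l\min_yD_y(l)\Big)\Big(\sum_l\max_yD_y(l)\Big)\le\sum_l\min_yD_y(l).$$
The last sum is at most the error of any labeling of the leaves, and $h^2=1-4\gamma^2$. ■
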